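# Mutual information and uniformity in the numbers of neighbors in kNN conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kNN estimator of a conditional density with a functional covariate uses two numbers of neighbors, one for the covariate and one for the response. We ask when it is consistent uniformly in both numbers (UINN) if no smoothness is assumed. For semi-metrics without ties under which Lebesgue's differentiation theorem holds, finite mutual information gives UINN consistency almost everywhere. For an atomless covariate on a standard Borel space, we determine, up to null sets, the response values at which UINN consistency holds for all such semi-metrics. We then classify data-driven selectors according to whether each number may depend on the covariate value, on the response value, on both or on neither. For projection designs with a density and search ranges of unbounded relative width, thirteen of the sixteen types are consistent for every conditional density. The other three are consistent under finite mutual information, and no sublinear moment of the information density can replace this condition.

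*Keywords:* Functional data analysis; UINN consistency; Conditional density; Mutual information; Data-driven estimator.

*Subject classifications:* 62G07, 62G20. Secondary: 42B25, 94A17.

## 1. Introduction

In finite dimension, k-nearest-neighbor (kNN) methods need no regularity of the target in order to be consistent. For regression this goes back to Stone [25] and Devroye [8]; see [1] for a general account. In metric spaces, consistency without smoothness is tied to Lebesgue's differentiation theorem [7], and recent advances can be found in [12, 20]. These results involve a single number of neighbors.

In nonparametric functional data analysis [10], kNN smoothing is valued for its local adaptivity [6], and the number of neighbors is chosen from the data. To justify such choices, Kara, Laksaci, Rachdi and Vieu [15] proved rates of convergence that are uniform in the number of neighbors (UINN). Their approach has been extended to single-index models [19] and conditional U-statistics [4], again under smoothness assumptions.

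One estimator of [15] differs from the others. The conditional density is estimated with two numbers, $k$ and $\ell$, and the $\ell$ neighbors of the response value are taken in the *marginal* sample of responses. We ask what uniformity in both numbers requires once smoothness is dropped, while the differentiation theorem is kept for the covariate. The estimator averages the ratio of the joint law to the product of its margins over rectangles of arbitrary shape, and this brings in the mutual information.

Theorem 3.1 gives the exact condition for UINN consistency under all admissible semi-metrics. It is the finiteness of a function whose mean is comparable to one plus the mutual information. Theorem 3.3 identifies the search ranges for which a condition is needed. Theorem 4.1 identifies, for projection designs, the types of local selectors for which a condition is needed.

The closest earlier work is in real analysis. Rectangles differentiate $L\ln L$ [14] and no larger Orlicz class [22], and Stokolos [24] treated restricted families of shapes. Devroye and Krzyżak [9] used this theory for product density estimators. McConnell [17, 18] found the weakest conditions that are invariant under separate rearrangements of *both* variables. Our sufficiency proof follows [14], and the analytic content of Theorem 3.3(ii), apart from the prescribed ranges, should be credited to McConnell. Theorem 3.1(ii) leaves the response untouched and is related in spirit to [2]. To our knowledge that criterion is new, as are the two analytic facts behind Theorem 4.1:

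- Saks' counterexample survives when the height of the rectangle may depend only on the abscissa.
- It disappears when, in addition, the width may depend only on the ordinate.

Section 2 defines the estimators. Sections 3 and 4 contain the results, Section 5 an example, and Section 6 the proofs. Section 7 discusses their scope.

## 2. Models and estimators

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where the measurable space $\mathcal F$ carries a jointly measurable semi-metric $d$. Write $\mu$ and $\nu$ for the laws of $X$ and $Y$, $B(x,r)$ for the closed ball, and $\phi_x(r)=\mu\{B(x,r)\}$.

We assume that $Y$ has a jointly measurable conditional density $f^x(y)$, with distribution function $F^x$. Let $g$ be the density of $Y$. The law of $(X,Y)$ has density $c(x,y)=f^x(y)/g(y)$ with respect to $\mu\otimes\nu$, and $c$ integrates to one in each variable. The mutual information is

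$$\mathcal I=\iint c\ln c\,d\mu\,d\nu\in[0,\infty].$$

"Almost every $(x,y)$" refers to $\mu\otimes\nu$, so it also covers a new observation of $(X,Y)$.

Let $H_{k,x}$ be the $k$th smallest of the $d(x,X_i)$, $i\le n$, and $L_{\ell,y}$ the $\ell$th smallest of the $|y-Y_i|$. The estimator of [15] is

$$\widehat f^x_{k,\ell}(y)=\frac{\sum_{i=1}^nK\{d(x,X_i)/H_{k,x}\}\,K(|y-Y_i|/L_{\ell,y})}{L_{\ell,y}\sum_{i=1}^nK\{d(x,X_i)/H_{k,x}\}}.$$

Averaging $\mathbf 1_{\{Y_i\le y\}}$ with the same covariate weights gives $\widehat F^x_k(y)$. The hazard estimator is $\widehat f^x_{k,\ell}/(1-\widehat F^x_k)$.

The pair $(k,\ell)$ ranges over the integer points of a window $\mathcal W_n=[k_{1,n},k_{2,n}]\times[\ell_{1,n},\ell_{2,n}]$. The uniform error and the relative width of the window are

$$\mathcal E_n(x,y)=\max_{(k,\ell)\in\mathcal W_n}|\widehat f^x_{k,\ell}(y)-f^x(y)|,\qquad \rho_n=\min\Big(\frac{k_{2,n}}{k_{1,n}},\frac{\ell_{2,n}}{\ell_{1,n}}\Big).$$

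We speak of a *projection design* when $d(x,x')=\|T(x)-T(x')\|$, where $T:\mathcal F\to\mathbb R^p$ generates the $\sigma$-field of $\mathcal F$ up to null sets and $T(X)$ has a density. Principal component semi-metrics, with their own Borel $\sigma$-field and absolutely continuous scores, are the usual example.

A *recoding* of $X$ is a measurable map $T$, one-to-one outside a null set, such that $T(X)$ is uniform on $[0,1]$. On a standard Borel space it changes neither the conditional density nor $\mathcal I$, and $d_T(x,x')=|T(x)-T(x')|$ is a projection design. Recodings of $Y$ are defined likewise.

## 3. UINN asymptotics

The assumptions are as follows.

**(H1)** For $\mu$-almost every $x$, the function $\phi_x$ is continuous and $\phi_x(0)=0<\phi_x(r)$ for $r>0$. For every $h\in L^1(\mu)$,
$$\lim_{r\to0}\frac1{\phi_x(r)}\int_{B(x,r)}h\,d\mu=h(x)\quad\text{for $\mu$-almost every }x.$$

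**(H2)** The kernel $K$ is continuous, positive and nonincreasing on $[0,1]$, vanishes beyond 1, and satisfies $2\int_0^1K=1$.

**(H3)** $k_{2,n}/n\to0$, $\ell_{2,n}/n\to0$ and $k_{1,n}\ell_{1,n}/(n\ln n)\to\infty$.

Projection designs satisfy (H1). On a separable metric space, its second part holds when $\liminf_{r\to0}\phi_x(r/2)/\phi_x(r)>0$ almost everywhere [13, Section 3.4]. This is the case if the limit $\tau_x(1/2)$ of [15] exists and is positive almost everywhere. In (H2) the support is normalized so that exactly $k$ and $\ell$ neighbors receive weight.

Define

$$c^*(x,y)=\sup_{J\ni y}\frac{\Pr(Y\in J\mid X=x)}{\Pr(Y\in J)},\qquad G(y)=\int c^*(x,y)\,\mu(dx),$$

where $J$ runs over open intervals. The function $G$ does not involve $d$.

**Theorem 3.1.** *Assume (H2).*

*(i) Under (H1) and (H3), $\mathcal E_n(x,y)\to0$ almost completely for almost every $(x,y)$ with $G(y)<\infty$. That is, $\sum_n\Pr\{\mathcal E_n(x,y)>\epsilon\}<\infty$ for every $\epsilon>0$.*

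*(ii) Suppose that $\mathcal F$ is standard Borel and $\mu$ has no atom. There are a recoding $T$ of $X$ and windows satisfying (H3) such that, with the semi-metric $d_T$, $\mathcal E_n(x,y)\to\infty$ almost surely for almost every $(x,y)$ with $G(y)=\infty$.*

In (ii), $\phi_x(r)=2r$ for almost every $x$ and all small $r$. The failure is therefore not caused by the small ball probabilities.

**Corollary 3.2.** *One has*
$$1+\mathcal I\le \mathrm E\,G(Y)\le4(1+\mathcal I).\tag{1}$$
*Hence, under (H1)–(H3), if $\mathcal I<\infty$ then $\mathcal E_n(x,y)\to0$ almost completely for almost every $(x,y)$. The same then holds for the hazard estimator where $F^x(y)<1$.*

The next result concerns windows fixed in advance.

**Theorem 3.3.** *Assume (H2) and (H3).*

*(i) If $(\rho_n)$ is bounded and (H1) holds, then $\iint\min(1,\mathcal E_n)\,d\mu\,d\nu\to0$ almost surely, whatever the value of $\mathcal I$.*

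*(ii) Suppose that $(\rho_n)$ is unbounded, $\mathcal F$ is standard Borel, $\mu$ has no atom and $\mathcal I=\infty$. Then $X$ and $Y$ have recodings for which, along a deterministic subsequence, $\mathcal E_n\to\infty$ almost surely at almost every point.*

## 4. Application: local data-driven selection

A *selector* is a measurable function $(\widehat k,\widehat\ell)\in\mathcal W_n$ of the sample and of $(x,y)$. Call it *consistent* if

$$\iint\min\big\{1,|\widehat f^x_{\widehat k,\widehat\ell}(y)-f^x(y)|\big\}\,\mu(dx)\,\nu(dy)\to0\quad\text{almost surely}.$$

Besides the sample, each component may be allowed to depend on $x$, on $y$, on both or on neither. This gives sixteen types. Under (H1)–(H3), all selectors are consistent when $\mathcal I<\infty$, by Corollary 3.2.

**Theorem 4.1.** *Assume (H2) and (H3).*

*(i) Under (H1), a selector is consistent for every conditional density if $\widehat k$ does not depend on $y$, or if $\widehat\ell$ does not depend on $x$.*

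*(ii) For a projection design, the same is true of every selector of type $(\widehat k(y),\widehat\ell(x))$.*

*(iii) Suppose that $(\rho_n)$ is unbounded. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(t)/t\to0$ as $t\to\infty$. For each of the three remaining types, there are a law on $[0,1]^2$ with uniform margins and $\mathrm E\,\psi\{\ln^+c(X,Y)\}<\infty$, and a selector of that type, such that $\widehat f^x_{\widehat k,\widehat\ell}(y)\to\infty$ along a subsequence, almost surely at almost every point. The distance is the usual one.*

For projection designs and unbounded $(\rho_n)$, the moment condition needed is thus the following.

| | $\widehat\ell$ global or $\widehat\ell(y)$ | $\widehat\ell(x)$ | $\widehat\ell(x,y)$ |
|---|---|---|---|
| $\widehat k$ global or $\widehat k(x)$ | none | none | none |
| $\widehat k(y)$ | none | none | $\mathcal I<\infty$ |
| $\widehat k(x,y)$ | none | $\mathcal I<\infty$ | $\mathcal I<\infty$ |

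The cross-validation rules of [15] are global and fall under (i). So does any rule that tunes both numbers curve by curve.

## 5. A Gaussian example

Let $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Suppose that $m(X)$ is standard normal and independent of $\sigma(X)\in(0,1]$. For instance, $X$ may be a Brownian path, with $m$ and $\sigma$ depending on disjoint increments.

The response has a bounded density and finite variance, so $\mathrm E|\ln g(Y)|<\infty$. Hence $\mathcal I<\infty$ if and only if $\mathrm E\ln\{1/\sigma(X)\}<\infty$.

The interval centered at $y$ with radius $|y-m(x)|+\sigma(x)$ gives
$$c^*(x,y)\ge\tfrac23\{|y-m(x)|+\sigma(x)\}^{-1}.$$
Integrating over $|m(X)-y|\le1$ yields $G(y)\ge C_y\,\mathrm E\ln\{1/\sigma(X)\}$ with $C_y>0$. Thus $G$ is infinite everywhere when $\mathcal I=\infty$.

In this model, almost everywhere UINN consistency for all semi-metrics and windows satisfying (H1) and (H3) is therefore *equivalent* to $\mathcal I<\infty$. Failure can occur although every conditional density is Gaussian.

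## 6. Proofs of the results of Sections 3 and 4

For $u,v\in(0,1)$, let $B_u(x)$ be the smallest closed ball centered at $x$ with $\mu$-mass $u$. Let $B'_v(y)$ be the smallest closed interval centered at $y$ with $\nu$-mass $v$. Put

$$A_{u,v}h(x,y)=\frac1{uv}\int_{B_u(x)\times B'_v(y)}h\,d\mu\,d\nu,\qquad \Delta_{u,v}(x,y)=A_{u,v}\big(|c-c(x,y)|\big)(x,y).$$

Call $y$ *regular* if the distribution function of $Y$ has derivative $g(y)\in(0,\infty)$ at $y$. This holds $\nu$-almost everywhere.

### 6.1. Reduction to deterministic averages

**Lemma 6.1.** *Assume (H1)–(H3). For almost every $(x,y)$ there are numbers $\epsilon_n\to0$ such that, outside events with summable probabilities, all $(k,\ell)\in\mathcal W_n$ satisfy*

$$|\widehat f^x_{k,\ell}(y)-f^x(y)|\le Cg(y)\,\Delta_{2u,2v}(x,y)+\epsilon_n,\tag{2}$$
$$\widehat f^x_{k,\ell}(y)\ge C^{-1}g(y)\,A_{u/2,v/2}\,c(x,y)-\epsilon_n.\tag{3}$$

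*Here $u=k/n$, $v=\ell/n$, and $C$ depends only on $K$.*

*Proof.* Fix $x$ as in the first part of (H1) and a regular $y$. Let $P$ be the law of $(X,Y)$, and let $P_n$ and $\mu_n$ be the empirical versions of $P$ and $\mu$. Consider the sets $B(x,r)\times[y-\delta,y+\delta]$ and $B(x,r)\times(-\infty,y]$, with $r,\delta\in[0,\infty]$. They have at most $S=2(2n+1)^2$ traces on $2n$ points.

By the relative deviation inequalities [3, Theorem 5.1], with probability at least $1-8Se^{-nt^2/4}$ all these sets $R$ satisfy
$$|P_n(R)-P(R)|\le t\max\{P_n(R),P(R)\}^{1/2}.$$
This implies $|P_n(R)^{1/2}-P(R)^{1/2}|\le t$. Take $t=4(\ln n/n)^{1/2}$, so that the exceptional probabilities are summable. By (H3), $t\le\eta_n\sqrt{uv}$ with $\eta_n\to0$. Hence, for large $n$,

$$|P_n(R)-P(R)|\le2\eta_n\{P(R)+uv\}.\tag{4}$$

Write $H=H_{k,x}$ and $L=L_{\ell,y}$. The error terms below have deterministic bounds, uniform over $\mathcal W_n$ and over $s,t\in[0,1]$. Ties have probability zero, so (4) gives $\phi_x(H)\sim u$ and $\nu([y-L,y+L])\sim v$. Consequently $L\to0$, $2Lg(y)\sim v$, and

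$$\phi_x(sH)=\mu_n\{B(x,sH)\}+o(u),\qquad \nu([y-tL,y+tL])=2tLg(y)+o(v).$$

The set $R_{s,t}=B(x,sH)\times[y-tL,y+tL]$ lies in $B_{2u}(x)\times B'_{2v}(y)$. Thus $P(R_{s,t})$ differs from $c(x,y)(\mu\otimes\nu)(R_{s,t})$ by at most $4uv\Delta_{2u,2v}$. With (4), this gives

$$\big|P_n(R_{s,t})-2tLf^x(y)\,\mu_n\{B(x,sH)\}\big|\le5uv\Delta_{2u,2v}+o(uv).$$

Write $K(t)=\kappa([t,1])$ for a finite measure $\kappa$ on $[0,1]$, so that $\int2t\,\kappa(dt)=1$. Integrate the last inequality against $\kappa(ds)\kappa(dt)$ and divide by $L\int\mu_n\{B(x,sH)\}\kappa(ds)\ge K(1)Lu$. This proves (2).

Finally, $\widehat f^x_{k,\ell}(y)\ge K(1)^2P_n(R_{1,1})/\{K(0)Lu\}$ and $R_{1,1}\supset B_{u/2}(x)\times B'_{v/2}(y)$. So (4) also gives (3). ∎

### 6.2. Consistency results

• *Proof of Theorem 3.1(i).* For $m\ge2$, set
$$D_m(x,y)=\sup_{v\le1/m}\frac1v\int_{B'_v(y)}|c(x,z)-c(x,y)|\,\nu(dz).$$
By differentiation on the line, $D_m\downarrow0$ almost everywhere. Also $D_m\le c^*+c$, so $D_m(\cdot,y)\in L^1(\mu)$ for almost every $y$ with $G(y)<\infty$. For $v\le1/m$,

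$$\Delta_{u,v}(x,y)\le\frac1u\int_{B_u(x)}\big\{D_m(x',y)+|c(x',y)-c(x,y)|\big\}\,\mu(dx').$$

Apply (H1) to each $D_m(\cdot,y)$ and to $|c(\cdot,y)-a|$ for rational $a$. For almost every $x$, we get $\limsup_{u,v\to0}\Delta_{u,v}\le D_m(x,y)$ for every $m$. Hence $\Delta_{u,v}\to0$, and (2) concludes. ∎

The same argument shows that, for every bounded measurable $h$,

$$A_{u,v}\big(|h-h(x,y)|\big)(x,y)\to0\quad\text{almost everywhere as }u,v\to0.\tag{5}$$

• *Proof of Corollary 3.2.* The bounds (1) are a form of Stein's theorem [23]; we check the constants. After the probability integral transform, $\nu$ is uniform on $(0,1)$. Fix $x$.

The uncentered maximal operator has weak $(1,1)$ constant 2, so
$$\nu(c^*>\lambda)\le\frac4\lambda\int c\,\mathbf 1_{\{c>\lambda/2\}}\,d\nu.$$
Integration over $\lambda\ge2$ gives $\int c^*d\nu\le2+4\int c\ln^+c\,d\nu$.

For $\lambda\ge1$, the mean of $c$ on each component of the open set $\{c^*>\lambda\}$ is at most $\lambda$. Indeed, the mean on $(0,1)$ is 1, and a proper component with mean above $\lambda$ could be enlarged. Since $c^*\ge\max(1,c)$ almost everywhere, it follows that $\lambda\nu(c^*>\lambda)\ge\int c\,\mathbf 1_{\{c>\lambda\}}d\nu$, and then that $\int c^*d\nu\ge1+\int c\ln^+c\,d\nu$. Integrating in $x$ and using $\mathcal I\le\iint c\ln^+c\le\mathcal I+1/e$ proves (1).

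For the hazard, (4) and (H1) applied to $x\mapsto F^x(y)$ give
$$P_n\{B(x,sH)\times(-\infty,y]\}=F^x(y)\,\mu_n\{B(x,sH)\}+o(u).$$
Integration against $\kappa$ shows that $\widehat F^x_k(y)\to F^x(y)$ almost completely, uniformly in $k$. ∎

• *Proofs of Theorems 4.1(i) and 3.3(i).* Call a family of pairs of measurable functions $u(x,y),v(x,y)$ *stable* if, for every $\epsilon>0$, there is $\delta>0$ such that

$$(\mu\otimes\nu)\{A_{u,v}h>\epsilon\}\le\epsilon$$

for all $h\ge0$ with $\|h\|_1\le\delta$ and all pairs of the family with $u,v\le\delta$.

Put $h_M=(c-M)^+$. Combine (2), (5) for $\min(c,M)$, the Borel–Cantelli lemma and Fubini's theorem. For almost every sample sequence and every integer $M$, we obtain

$$|\widehat f^x_{\widehat k,\widehat\ell}(y)-f^x(y)|\le Cg(y)\big\{A_{2\widehat k/n,\,2\widehat\ell/n}h_M+h_M\big\}(x,y)+o(1)$$

almost everywhere. Now $\|h_M\|_1\to0$. So a selector is consistent whenever the pairs $(2\widehat k/n,2\widehat\ell/n)$, for fixed samples, belong to one stable family.

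Let $M_\mu$ and $M_\nu$ be the maximal operators over the balls $B_u(x)$ and the intervals $B'_v(y)$. Both are finite almost everywhere on integrable functions, and the suprema may be restricted to rational $u,v$. By Banach's continuity principle [11, Chapter 1], both are therefore continuous at zero from $L^1$ to convergence in measure.

Suppose that $u=u(x)$. Let $h_x$ be the average of $h(x',\cdot)$ over $x'\in B_{u(x)}(x)$, and let $\bar h(x')=\int h(x',z)\nu(dz)$. Then

$$\sup_vA_{u(x),v}h(x,y)\le M_\nu h_x(y),\qquad\|h_x\|_{L^1(\nu)}\le M_\mu\bar h(x).$$

If $\|h\|_1$ is small, then $M_\mu\bar h(x)$ is small for most $x$. For each such $x$, $M_\nu h_x(y)$ is small for most $y$. This family is thus stable, and by symmetry so is the family with $v=v(y)$. Theorem 4.1(i) follows.

If $\rho_n\le\rho$, then throughout $\mathcal W_n$,
$$A_{2k/n,\,2\ell/n}h\le\rho\max\big(A_{2k_{2,n}/n,\,2\ell/n}h,\ A_{2k/n,\,2\ell_{2,n}/n}h\big).$$
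All selectors are then consistent, including one that attains $\mathcal E_n$. This is Theorem 3.3(i). ∎

The type $(\widehat k(y),\widehat\ell(x))$ needs a different tool. We coarsen the two indices in turn, using an entropy increment in the spirit of [26].

**Lemma 6.2.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $(\mathcal A_i)_{i\ge0}$ and $(\mathcal B_j)_{j\ge0}$ be refining sequences of countable measurable partitions of $\mathcal F$ and $\mathbb R$. Let $\mathsf i(y)$ and $\mathsf j(x)$ be measurable indices with finitely many values. Write $h_{ij}$ for the conditional expectation of $h$ given $\mathcal A_i\otimes\mathcal B_j$ under $\mu\otimes\nu$. Then there is a set $\Omega$ of measure at least $1-\epsilon$ such that, for all $h\ge0$,*

$$\iint_\Omega h_{\mathsf i(y),\mathsf j(x)}(x,y)\,d\mu\,d\nu\le C_\epsilon\|h\|_1.$$

*Proof.* Put $a_i(j|x)=\mu(\mathsf j=j\mid\mathcal A_i)(x)$ and $b_j(i|y)=\nu(\mathsf i=i\mid\mathcal B_j)(y)$. Fix an integer $s_0\ge\max(60,2/\epsilon)$. We prove the following claim by induction on $s\ge s_0$.

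*If one of $\mathsf i,\mathsf j$ takes at most $2^s$ values, there are $\mathcal A_i\otimes\mathcal B_j$-measurable indicators $\chi_{ij}$ such that*

$$(\mu\otimes\nu)\{\chi_{\mathsf i(y),\mathsf j(x)}(x,y)=0\}\le\sum_{s_0<t\le s}\frac2{t^2},\tag{6}$$
$$\sum_{i,j}\chi_{ij}(x,y)\,a_i(j|x)\,b_j(i|y)\le2^{s_0}\prod_{s_0<t\le s}(1+t^{-2}).\tag{7}$$

The claim is symmetric in the two variables, so we may suppose that $\mathsf j$ takes at most $2^s$ values. For $s=s_0$, take $\chi_{ij}=1$ and use $a_i\le1$ and $\sum_ib_j(i|y)=1$.

Let $s>s_0$. The conditional entropy $e(i)$ of $\mathsf j$ given $\mathcal A_i$ is nonincreasing in $i$ and lies in $[0,s]$. Let $[i]$ be the smallest index giving the same value of $\lfloor s^8e(\cdot)\rfloor$ as $i$. Then $[i]\le i$, and $[\mathsf i]$ takes at most $s^9+1\le2^{s-1}$ values. Let $\chi'$ be given by the induction hypothesis for the pair $([\mathsf i],\mathsf j)$, and set

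$$\chi_{ij}=\chi'_{[i],j}\,\mathbf 1\{a_i(j|x)\le(1+s^{-2})\,a_{[i]}(j|x)\}.$$

Grouping the indices $i$ according to $[i]$ gives (7).

The $\mu$-mean of the Kullback–Leibler divergence of $a_i(\cdot|x)$ from $a_{[i]}(\cdot|x)$ equals $e([i])-e(i)\le s^{-8}$. Pinsker's and Jensen's inequalities therefore give
$$\int\sum_j\{a_i(j|x)-a_{[i]}(j|x)\}^+\,\mu(dx)\le s^{-4}.$$
Where the new indicator vanishes, $a_i\le2s^2(a_i-a_{[i]})$. Conditioning on $\mathcal A_i$, we see that for each fixed $i$ it vanishes at $j=\mathsf j(x)$ on a set of $\mu$-measure at most $2s^{-2}$. Since $\mathsf i(y)$ does not depend on $x$, Fubini's theorem gives (6).

Take $s$ large enough and let $\Omega=\{\chi_{\mathsf i(y),\mathsf j(x)}=1\}$. Its complement has measure at most $2/s_0\le\epsilon$. Conditional expectation is self-adjoint, so
$$\iint_\Omega h_{\mathsf i(y),\mathsf j(x)}\,d\mu\,d\nu=\iint h\sum_{i,j}\chi_{ij}\,a_i(j|x)\,b_j(i|y)\,d\mu\,d\nu\le2^{s_0+1}\|h\|_1.\qquad∎$$

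• *Proof of Theorem 4.1(ii).* Identify $x$ with $T(x)\in\mathbb R^p$ and fix $\epsilon>0$. Almost everywhere, $\phi_x(r)/r^p$ has a finite positive limit. Hence there are a bounded set $S$ with $\mu(S)>1-\epsilon$ and a constant $C$ such that, for $x\in S$, $\phi_x(r)\le Cr^p$ for all $r$ and $B_u(x)$ has radius at most $Cu^{1/p}$ for $u\le1/2$.

Associate with $u$ the partition into dyadic cubes with side in $[\Lambda u^{1/p},2\Lambda u^{1/p})$. When this side is at most 1, the points of $S$ within $Cu^{1/p}$ of the boundary of their cube have Lebesgue measure $O(1/\Lambda)$. By absolute continuity, their $\mu$-measure is below $\epsilon$ for a large fixed $\Lambda$.

Thus, for each small $u$ and all $x$ outside a set of measure $2\epsilon$, the ball $B_u(x)$ lies in the cube of $x$, and this cube has mass at most $C'u$. The same holds for $B'_v(y)$. When $u=u(y)$ and $v=v(x)$ are small and take finitely many values, Fubini's theorem gives
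$$A_{u(y),v(x)}h\le C'^2\,h_{\mathsf i(y),\mathsf j(x)}$$
outside a set of measure $4\epsilon$, where $\mathsf i$ and $\mathsf j$ are the dyadic generations. By Lemma 6.2 and Markov's inequality, this family is stable. ∎

### 6.3. Divergence after recoding

By the isomorphism theorem for atomless standard probability spaces, we may take $X$ uniform on $[0,1]$. Let $\mathcal C$ be the set of laws $\pi$ of pairs $(X,U)$ with uniform margins. It is compact and metrizable for weak convergence. We regard $U$ as a randomized recoding, drawn given $X$ independently of $Y$. When $Y$ is uniform, a second law $\pi'\in\mathcal C$ recodes it into $V$, with independent randomization. We use three facts.

**(F1)** True recodings form a dense $G_\delta$ subset of $\mathcal C$. Density is Brown's approximation theorem [5]. The set is a $G_\delta$ because it is the common zero set of the upper semicontinuous functions $\inf_a\mathrm E\{U-a(X)\}^2$ and $\inf_a\mathrm E\{X-a(U)\}^2$, with $a$ continuous.

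**(F2)** For intervals $I$ and $J$, $\Pr(U\in I,Y\in J)$ is continuous in $\pi$, and $\Pr(U\in I,V\in J)$ is continuous in $(\pi,\pi')$. Indeed, the margins are fixed, so replacing $c$ and the indicators by continuous $L^1$ approximations causes a uniformly small error.

**(F3)** The law $(1-\alpha)\pi_0+\alpha\pi_1$ is within $\alpha$ of $\pi_0$ in total variation. It gives each rectangle at least $\alpha$ times its probability under $\pi_1$. When both recodings are mixed, the factor is $\alpha^2$.

We also need special laws $\pi_{b,w}$. Take the $2^b$ dyadic cells of $[0,1]$ as an alphabet and concatenate all words of length $2w$. Cut $[0,1]$ into equal slots, one for each letter of this list. Given that $U$ falls in a slot, draw $X$ uniformly in the corresponding cell. Both margins are uniform.

Start from the slot of $U$ and move toward the farther end of its word. The first $w$ letters met, including the initial one, are distributed as the cells of independent uniform variables $\xi_1,\dots,\xi_w$.

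• *Proof of Theorem 3.1(ii).* Let $E=\{G=\infty\}$ and
$$M_\pi(t,y)=\sup_{I\ni t,\ J\ni y}\frac{\Pr(U\in I,Y\in J)}{|I|\,\nu(J)},$$
the supremum being over open intervals. Define $c_b^*$ like $c^*$, but conditioning on the cell of $x$. Taking for $I$ the first $i$ slots described above shows that $M_{\pi_{b,w}}(U,y)$ is stochastically larger than $\max_{i\le w}c_b^*(\xi_i,y)/i$.

Martingale convergence for rational $J$ gives $\liminf_bc_b^*\ge c^*$ almost everywhere. For $y\in E$, the second Borel–Cantelli lemma gives $\sup_ic^*(\xi_i,y)/i=\infty$ almost surely. Choosing first $w$ and then $b$ large, we can therefore make $M_{\pi_{b,w}}$ exceed any given level outside an arbitrarily small part of $[0,1]\times E$.

Let $\mathcal U_m$ be the set of $\pi$ for which $\{(t,y):y\in E,\ M_\pi(t,y)\le m\}$ has measure below $2^{-m}$. It is open by (F2) and Fatou's lemma. It is dense by (F3) and the preceding paragraph. Baire's theorem and (F1) provide a true recoding $T$ in every $\mathcal U_m$. For this recoding, $M_T=\infty$ almost everywhere on $[0,1]\times E$.

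The ratio defining $M_T$ is at most $\min\{1/|I|,1/\nu(J)\}$, so it can tend to infinity only when $|I|\to0$ and $\nu(J)\to0$. At a regular $y$ we then have $\nu(J)\sim g(y)|J|$. The rectangle eventually lies in $B_{2|I|}(x)\times B'_{3\nu(J)}(y)$, where $T(x)=t$. Hence $\limsup_{u,v\to0}A_{u,v}c=\infty$ almost everywhere on $\mathcal F\times E$.

By continuity in $(u,v)$, for each fixed $m$,
$$Z_{n,m}=\max_{n^{2/3}\le k,\ell\le n/m}A_{k/(2n),\,\ell/(2n)}c\to\infty$$
almost everywhere on that set. Choose increasing $n_m\ge8m^3$ such that $\inf_{n\ge n_m}Z_{n,m}>m$ outside a subset of measure $2^{-m}$. For $n_m\le n<n_{m+1}$, use the window $[n^{2/3},n/m]^2$. These windows satisfy (H3). The Borel–Cantelli lemma and (3) finish the proof. ∎

The next lemma moves a configuration of rectangles into a prescribed window.

**Lemma 6.3.** *Let $\mu$ and $\nu$ be uniform on $[0,1]$, and let $q$ be a density with these margins. Suppose that each point of a set $Z$ is measurably assigned a rectangle $I\times J\subset[0,1]^2$ containing it, with sides at least $\beta$, on which $q$ has mean at least $\lambda$. Suppose also that $\rho_n\ge3/\beta$ and $k_{1,n},\ell_{1,n}\le\beta n$.*

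*Then there are integers $N,N'$ such that, with $\theta(x,y)=(Nx,N'y)\bmod1$,*
$$A_{k/(2n),\,\ell/(2n)}(q\circ\theta)\ge\lambda/16\quad\text{on }\theta^{-1}(Z).$$
*Here $(k,\ell)\in\mathcal W_n$, $k$ depends only on $|I|$ and $\ell$ only on $|J|$, for the rectangle assigned to $\theta(x,y)$.*

*Proof.* Take $N=\lfloor4\beta n/k_{1,n}\rfloor$ and $k=\lceil4n|I|/N\rceil$. Then $k_{1,n}\le k\le3k_{1,n}/\beta\le k_{2,n}$, and $k/(2n)$ lies between $2|I|/N$ and $4|I|/N$. So $B_{k/(2n)}(x)$ contains the rescaled copy of $I$ through $x$ and is at most four times as long. Define $N'$ and $\ell$ in the same way. ∎

• *Proof of Theorem 3.3(ii).* After a first recoding, both margins are uniform. Let $\xi_i$ and $\zeta_j$ be independent uniform variables. We first show that

$$\sup_{i,j}\frac{c(\xi_i,\zeta_j)}{ij}=\infty\quad\text{almost surely}.\tag{8}$$

Results of this kind are due to McConnell [17]; here is a short proof.

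Let $\Gamma_w=\int\max_{j\le w}\{c(x,\zeta_j)/j\}\,dx$. Since $\int c(x,\zeta_j)\,dx=1$, changing $\zeta_j$ changes $\Gamma_w$ by at most $1/j$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma_w\le1$.

For fixed $x$ and $\lambda\ge1$, the sum $s=\sum_j\Pr\{c(x,\zeta_j)>\lambda j\}$ satisfies
$$\frac1{2\lambda}\int c(x,y)\,\mathbf 1_{\{c(x,y)>\lambda\}}\,dy\le s\le1.$$
Moreover, $\sup_jc(x,\zeta_j)/j$ exceeds $\lambda$ with probability at least $1-e^{-s}\ge s/2$. Integrating in $\lambda$ and $x$ gives $\lim_w\mathrm E\,\Gamma_w\ge\frac14\iint c\ln^+c=\infty$.

By Chebyshev's inequality and monotonicity, $\Gamma_w\to\infty$ almost surely. Given the $\zeta_j$, the variables $\sup_jc(\xi_i,\zeta_j)/j$ are thus independent and identically distributed with infinite mean. The second Borel–Cantelli lemma yields (8).

Now recode both variables by $\pi_{b,w}$. On the rectangle made of the first $i$ and the first $j$ slots, the density of $(U,V)$ has mean at least $c_b(\xi_i,\zeta_j)/(ij)$. Here $c_b$ denotes the averages of $c$ on dyadic squares, and $c_b\to c$ almost everywhere. By (8), the hypothesis of Lemma 6.3 on $q$ holds for some $\beta>0$, with $\lambda$ arbitrarily large and $Z$ of measure arbitrarily close to 1.

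Composition with $\theta$ is again a randomized recoding: replace $U$ by $(U+R)/N$, with $R$ independent and uniform on $\{0,\dots,N-1\}$, and treat $V$ likewise.

Let $\mathcal V_m$ be the set of pairs $(\pi,\pi')$ whose recoded density $q$ satisfies, for some $n\ge m$,
$$\max_{(k,\ell)\in\mathcal W_n}A_{k/(2n),\,\ell/(2n)}q>m$$
on a set of measure greater than $1-2^{-m}$. This set is open by (F2) and Fatou's lemma. It is dense by (F3) and Lemma 6.3, because $(\rho_n)$ is unbounded. By (F1) and Baire's theorem, a pair of true recodings belongs to every $\mathcal V_m$. The Borel–Cantelli lemma and (3) conclude. ∎

### 6.4. Divergence of partly local selectors

• *Proof of Theorem 4.1(iii).* We treat the type $(\widehat k(x,y),\widehat\ell(x))$. Transposing the basic density below gives the type $(\widehat k(y),\widehat\ell(x,y))$, and the third type contains both.

*The basic density.* Fix an integer $W$. Denote the first $2W$ binary digits of $x$ by $z_1,\dots,z_W,\omega_1,\dots,\omega_W$. Index the first $2^{W+1}-2$ binary digits of $y$ by the nonempty binary words $e$ of length at most $W$, listed in post-order. This means that words beginning with $e0$ precede those beginning with $e1$, and all of these precede $e$. Set

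$$q(x,y)=2^W\,\mathbf 1\{y_{\omega_1\dots\omega_t}=z_t\text{ for }t=1,\dots,W\}.$$

Averaging over the $z_t$, or over the digits of $y$, shows that $q$ has uniform margins.

Let $J$ be the dyadic interval containing $y$ that fixes the digits strictly preceding the word $\omega=\omega_1\dots\omega_W$. *Its length depends only on $x$.* Let $I_s$ be the dyadic interval containing $x$ that fixes $z_1,\dots,z_W,\omega_1,\dots,\omega_{s-1}$.

When $\omega_s=1$, let $N_s$ be the number of words $\omega'$ of length $W$ that begin with $\omega_1\dots\omega_{s-1}0$ and satisfy $y_{\omega'_1\dots\omega'_t}=z_t$ for $s\le t\le W$. The digits in these conditions are fixed on $J$. The digits $y_{\omega_1\dots\omega_t}$ with $t<s$ are free on $J$. Each such word thus contributes
$$2^{-(W-s+1)}\cdot2^W\cdot2^{-(s-1)}=1$$
to the mean of $q$ on $I_s\times J$. This mean is therefore at least $N_s$.

Let $x$ and $y$ be independent and uniform. Given $x$, the variables $N_s$ depend on disjoint sets of digits of $y$ and are independent. With probability $1/2$ the condition at $t=s$ holds. In that case $N_s$ is distributed as the size $S_a$ of generation $a=W-s$ in a critical Galton–Watson process with Binomial$(2,1/2)$ offspring.

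The theorems of Kolmogorov and Yaglom [16] give $\Pr(S_a>0)\sim4/a$ and $\Pr(S_a\ge a\mid S_a>0)\to e^{-4}$. Hence, for $s<W$, the events $\{\omega_s=1,\ N_s\ge W-s\}$ are independent and have probabilities at least $\gamma/(W-s)$, for an absolute constant $\gamma>0$.

It follows that, for an integer $1\le\lambda<W$, some rectangle $I_s\times J$ has mean at least $\lambda$, except on a set of measure at most

$$\exp\Big(-\gamma\sum_{\lambda\le a<W}\frac1a\Big)\le(\lambda/W)^\gamma.\tag{9}$$

*Superposition.* Put $W_m=\lceil2^{m/\gamma}\rceil\lambda_m$ and $\alpha_m=m/\lambda_m$. Since $\psi(t)=o(t)$, we can choose the integers $\lambda_m$ increasing so fast that

$$\alpha_m\le2^{-m},\qquad\alpha_m\psi(W_m)\le2^{-m},\qquad\alpha_m2^{W_m}\ge1+\sum_{i<m}\alpha_i2^{W_i}.$$

Apply Lemma 6.3 to the basic density of depth $W_m$, at a sample size $n_m>n_{m-1}$ with $\rho_{n_m}$ large enough. Call the rescaled density $q_m$, and define

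$$c=1-\sum_m\alpha_m+\sum_m\alpha_mq_m.$$

This density has uniform margins. At sample size $n_m$, use the pair $(k,\ell)$ given by the lemma, with $k=k_{1,n_m}$ at points where no suitable $I_s$ exists. At other sample sizes use $(k_{1,n},\ell_{1,n})$. The number $\ell$ depends only on $x$.

By (9), $A_{k/(2n_m),\,\ell/(2n_m)}c\ge\alpha_m\lambda_m/16=m/16$ outside a set of measure $2^{-m}$. Divergence follows from the Borel–Cantelli lemma and (3).

Finally, $q_m$ equals $2^{W_m}$ on a set of measure $2^{-W_m}$ and vanishes elsewhere. Almost every point lies in finitely many of these sets. If it lies in none, then $c\le1$. If $m$ is the last index, then $c\le2\alpha_m2^{W_m}\le2^{W_m}$. Therefore

$$\mathrm E\,\psi\{\ln^+c(X,Y)\}\le\psi(0)+2\sum_m\alpha_m\psi(W_m)<\infty.\qquad∎$$

## 7. Concluding remarks

Under (H1), the smoothness assumed in [15] can be replaced, for almost everywhere UINN consistency, by a condition on the strength of the dependence between $X$ and $Y$. For projection designs, that condition matters for only three types of selectors. No rate of convergence is claimed.

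The divergence results concern the worst semi-metric or the worst law. The recodings they use are only measurable, and a particular semi-metric may give UINN consistency even when $G$ is infinite.

Assumption (H1) is a real restriction in infinite dimension, since it can fail for Gaussian measures on a Hilbert space [21]. Theorem 4.1(ii) is proved for projection designs only, and we do not know whether it holds under (H1) alone.
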